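\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[sort,numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cov}{\mathrm{cov}}
\newcommand{\proofpart}[1]{\par\medskip\noindent\textbf{#1}\enspace}

\title{\bfseries Two Overlapping Triples:\\
A Short Proof of the Two-Agent EF1 and PO Threshold\\
for Strictly Increasing Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Teh (2026) on envy-freeness up to one good (EF1) and Pareto optimality (PO). The theorem says that two agents with strictly increasing valuations can always divide at most seven goods so that both properties hold, whereas with eight goods every EF1 allocation may be strictly Pareto dominated, even if the valuations are also normalized, integer-valued, and submodular. Our counterexample needs no value tables: each agent has a special triple of goods, and the proof rests on the fact that two triples sharing exactly one good do not fit in a bundle of four. Our existence proof selects one Pareto-optimal allocation and finds eight distinct goods if it is not EF1. The new example also shortens Teh's NP-hardness proof for three agents with monotone submodular valuations and only eight zero-marginal agent--good pairs.
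\end{abstract}

\section{Introduction}

When indivisible goods are shared among several agents, one would like the outcome to be both fair and efficient. The usual fairness requirement is \emph{envy-freeness up to one good} (EF1): an agent may prefer another bundle to her own, but not once a suitable good has been taken out of it. The usual efficiency requirement is \emph{Pareto optimality} (PO): no reallocation helps one agent without hurting another.

The two can always be met together when valuations are additive~\cite{CKMPSW19}. They can conflict for two agents with monotone submodular valuations, as shown independently by Mackenzie and Suzuki~\cite{MS26} and by Chandramouleeswaran and Nimbhorkar~\cite{CN26}. In both examples a good sometimes adds no value to a bundle, and the latter authors asked whether the conflict disappears when valuations are strictly increasing. Teh~\cite[Theorems~3.1 and~4.4]{Teh26} showed that it does not, and found the number of goods at which it first occurs:
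\begin{quote}
\emph{Two agents with strictly increasing valuations over at most seven goods have an allocation that is EF1 and PO. On eight goods, there are two normalized, integer-valued, strictly increasing, submodular valuations under which every EF1 allocation is strictly Pareto dominated.}
\end{quote}
This paper gives simpler, self-contained proofs of both statements.

Our first contribution is a new eight-good example. Teh's example, a perturbation of the one in~\cite{MS26}, is given by two $4\times6$ tables. It is verified by listing $76$ marginal values, testing EF1 at $24$ types of allocation, and finding a Pareto improvement for each type that passes. In our example, an agent scores a bundle by its size, plus a bonus determined by one special triple. A single change of scale makes the scores submodular, and the rest is two observations, one for bundles of unequal size and one for bundles of equal size.

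Our second contribution is a direct proof of existence. Teh attaches a threshold and a set family to each agent, and determines by a case analysis when the two families are cross-intersecting. We keep his threshold for agent~1 only, and let agent~2 choose among the allocations that exceed it. If the result is not EF1, one observation, applied to two goods, shows that there are at least eight goods. The cross-intersection lemma and its cases are not needed.

Section~\ref{sec:eight} gives the example and Section~\ref{sec:seven} the existence proof; together they prove the threshold theorem. Section~\ref{sec:hardness} is an application, in which the new example shortens the proof of Teh's separate three-agent hardness result.

\subsection{Related Work}

EF1 goes back to Lipton et al.~\cite{LMMS04} and Budish~\cite{Budish11}. Caragiannis et al.~\cite{CKMPSW19} proved its compatibility with PO for additive valuations, and Benabbou et al.~\cite{BCIZ21} did so for matroid-rank valuations. For two agents with monotone submodular valuations that may have zero marginals, the smallest counterexample has six goods~\cite{CN26}.

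Our example follows the plan of Mackenzie and Suzuki~\cite{MS26}, retained by Teh: EF1 forces a $4$--$4$ division, and each such division is beaten by a $3$--$5$ division. What is new is the pair of preferences that carries out this plan. The idea of designing a ranking first and choosing its numerical scale afterwards is known. Chambers and Echenique~\cite{CE08,CE09} study the ordinal content of submodularity and supermodularity, and show that strictly increasing preferences on a finite lattice have supermodular representations. In fair division, Akrami et al.~\cite{AMM26} use an order-preserving representation to obtain weighted-coverage valuations with no allocation that is envy-free up to any good. Lemma~\ref{lem:scale} is an elementary form of this principle, and we claim no novelty for it.

In the existence proof, the notion of a violating bundle, the threshold, and the two kinds of bundles known to exceed it are Teh's~\cite[Definition~4.1 and Lemma~4.2]{Teh26}. Our final count has the same four summands as his Lemma~4.3. Chandramouleeswaran and Nimbhorkar~\cite[Theorem~2]{CN26} also maximize one agent's value under a constraint and compare the result with a transfer and a swap, in the setting where the other agents share an additive valuation. The reduction in Section~\ref{sec:hardness} is Teh's with a different core; his result strengthens an earlier hardness theorem of~\cite{CN26}.

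\section{Preliminaries}

Throughout, $M$ is a finite set of goods, and its subsets are called \emph{bundles}. We abbreviate $R\cup\{g\}$ to $R+g$ and $R\setminus\{g\}$ to $R-g$. Agent $i$ evaluates bundles by a \emph{valuation} $v_i:2^M\to\mathbb R_{\ge0}$ that is \emph{normalized}, meaning $v_i(\varnothing)=0$. An \emph{allocation} $X$ assigns every good to exactly one agent, and $X_i$ denotes the bundle of agent $i$.

For $g\notin R$, the \emph{marginal} of $g$ at $R$ is $v(g\mid R)=v(R+g)-v(R)$. A set function $v$ is \emph{monotone} if all its marginals are nonnegative, and \emph{strictly increasing} if all are positive. It is \emph{submodular} if $v(g\mid R)\ge v(g\mid R')$ for all $R\subsetneq R'$ and $g\notin R'$.

\begin{definition}[EF1]
In an allocation $X$, agent $i$ \emph{violates EF1} towards another agent $j$ if $X_j\neq\varnothing$ and $v_i(X_j-g)>v_i(X_i)$ for all $g\in X_j$. The allocation is \emph{EF1} if there is no such violation.
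\end{definition}

\begin{definition}[Pareto notions]
An allocation is \emph{Pareto dominated} if another allocation gives every agent at least as much value and some agent more. It is \emph{strictly Pareto dominated} if another allocation gives every agent more. It is \emph{PO} if it is not Pareto dominated.
\end{definition}

\section{An Eight-Good Counterexample from Two Triples}\label{sec:eight}

We begin with the negative half of the theorem. Let
\[
M=\{1,\dots,8\},\qquad S_1=\{1,2,3\},\qquad S_2=\{3,4,5\},\qquad T_i=M\setminus S_i.
\]
Say that agent $i\in\{1,2\}$ \emph{favors} a bundle $R$ if
\begin{equation}\label{eq:favor}
R\supseteq S_i,\qquad\text{or}\qquad |R\cap T_i|\ge4,\qquad\text{or}\qquad |R|\ge5.
\end{equation}
Define her \emph{score} $r_i$ and her valuation $v_i$ by
\[
r_i(R)=\begin{cases}|R|+2&\text{if $i$ favors $R$,}\\ |R|&\text{otherwise,}\end{cases}
\qquad\qquad
v_i(R)=2^{10}-2^{10-r_i(R)}.
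\]

\begin{theorem}\label{thm:eight}
In this two-agent, eight-good instance, both valuations are normalized, integer-valued, strictly increasing, and submodular, and every EF1 allocation is strictly Pareto dominated.
\end{theorem}

The only purpose of the exponential is to make the valuations submodular.

\begin{lemma}\label{lem:scale}
If $r:2^M\to\{0,1,\dots,K\}$ is strictly increasing and $r(\varnothing)=0$, then $v=2^K-2^{K-r}$ is normalized, integer-valued, strictly increasing, and submodular.
\end{lemma}

\begin{proof}
The first three properties are immediate. The positive function $h=2^{K-r}$ is at least halved on passing to a proper superset. Hence, for $R\subsetneq R'$ and $g\notin R'$,
\[
v(g\mid R)=h(R)-h(R+g)\ \ge\ h(R)/2\ \ge\ h(R')\ >\ h(R')-h(R'+g)=v(g\mid R').\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eight}]
Adding goods preserves each condition in~\eqref{eq:favor}, so $r_i$ is strictly increasing and Lemma~\ref{lem:scale} applies with $K=10$. Since $v_i$ and $r_i$ order the bundles in the same way, we may compare scores. Let $X$ be an allocation, and write $j$ for the agent other than $i$.

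\proofpart{Unequal sizes violate EF1.}
Suppose $|X_i|\le3$, and let $g\in X_j$. If $X_i\ne S_i$, then $i$ does not favor $X_i$, so
\[
r_i(X_i)\le3<4\le r_i(X_j-g).
\]
If $X_i=S_i$, then $X_j-g$ consists of four goods of $T_i$, so
\[
r_i(X_i)=5<6=r_i(X_j-g).
\]

\proofpart{Equal sizes are strictly dominated.}
Suppose $|X_1|=|X_2|=4$. If agent $i$ favors $X_i$, then $X_i$ contains $S_i$ or is disjoint from it, so $S_i$ lies entirely in one of the two bundles. This cannot hold for both agents: the triples share a good, so they would lie in the same bundle, but their union has five goods. Thus some agent $i$ has score $4$, while $j$ has score at most $6$. Giving $S_i$ to $i$ and $T_i$ to $j$ raises their scores to $5$ and $7$.
\end{proof}

\begin{remark}[Origin of the triples]
The sets $S_1\cap S_2$, $S_1\cap T_2$, $T_1\cap S_2$, and $T_1\cap T_2$ have sizes $1,2,2,3$. This is the equality case of the bounds in~\cite[Lemma~4.3]{Teh26}, which are used there to prove existence. We chose the triples to meet those bounds, and the scores to make $S_i$ the best bundle at which agent $i$ violates EF1.
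\end{remark}

\section{A Direct Existence Proof for at Most Seven Goods}\label{sec:seven}

We turn to the positive half. Agent~1 demands more than the value of any bundle at which she would violate EF1, and agent~2 picks her favorite allocation that meets this demand.

\begin{theorem}\label{thm:seven}
If two agents have strictly increasing valuations and $|M|\le7$, then some allocation is both EF1 and PO.
\end{theorem}

\begin{proof}
If agent~1 violates EF1 in no allocation, give every good to agent~2; this is EF1 and PO. Otherwise, among the allocations $(S,T)$ in which agent~1 violates EF1, fix one that maximizes $\tau=v_1(S)$. Then $T\ne\varnothing$, so $v_1(M)>\tau$.

Among the allocations $X$ with $v_1(X_1)>\tau$, choose one that maximizes $v_2(X_2)$ and, subject to that, $v_1(X_1)$. It is PO, since a Pareto improvement would satisfy the same constraint. By the choice of $\tau$, agent~1 does not violate EF1 in $X$. Suppose that agent~2 does. We claim that, for every $g\in X_1$,
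\begin{equation}\label{eq:key}
\text{each of $X_1-g$ and $X_2+g$ contains at least two goods of $T$ and at least one of $S$.}
\end{equation}

These two parts partition $M$. Agent~2 strictly prefers each of them to $X_2$, the first because she violates EF1 and the second by strict increase. Hence agent~1 values each at most $\tau$, or else agent~2 could have given her that part and kept the other. If one part had at most one good of $T$, the other would contain $T-h$ for some $h\in T$, and $v_1(T-h)>\tau$. So both parts have at least two goods of $T$. If one part had no good of $S$, the other would therefore contain $S$ properly, and would again be worth more than $\tau$. This proves~\eqref{eq:key}.

As $X_1\neq\varnothing$, the claim shows that $X_1$ contains some $s\in S$ and some $t\in T$. Applying it to the parts $X_1-t$, $X_2+s$, $X_1-s$, and $X_2+t$ gives, in this order,
\[
|X_1\cap T|\ge3,\qquad |X_2\cap T|\ge2,\qquad |X_1\cap S|\ge2,\qquad |X_2\cap S|\ge1.
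\]
Thus $|M|\ge8$, a contradiction. Hence $X$ is EF1.
\end{proof}

Theorems~\ref{thm:eight} and~\ref{thm:seven} together are the full threshold theorem.

\section{Three-Agent NP-Hardness with the New Core}\label{sec:hardness}

Teh also uses his example as the core of a reduction~\cite[Theorem~5.1]{Teh26}, whose analysis requires the core's Pareto frontier to be tabulated. With our example as the core, no such enumeration is needed. As in his paper, valuations are given by polynomial-size descriptions that can be evaluated in polynomial time.

\begin{theorem}\label{thm:hardness}
For three agents with normalized, integer-valued, monotone submodular valuations, deciding whether an EF1 and PO allocation exists is NP-hard. This holds even if agent~3 always has marginal zero for the goods in a fixed eight-good set $C$, and all other marginals of all agents are positive.
\end{theorem}

\begin{proof}
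We use the NP-hardness of \textsc{Balanced Vertex Cover}~\cite[Lemma~1]{CS06}: given a graph $(V,E)$ with an even number $n$ of vertices, decide whether it has a vertex cover of size $n/2$. Edgeless graphs are trivial, so assume $m=|E|\ge1$.

\proofpart{Construction.}
Let $C$ be the eight goods of Section~\ref{sec:eight}, called the \emph{core}, with $v_i,S_i,T_i$ as defined there. The set of goods is the disjoint union of $C$ and $V$. For $Q\subseteq V$, let $\cov(Q)$ count the edges with an endpoint in $Q$. Put $L=n+1$ and $W=Lm$, and give the agents the valuations
\begin{align*}
w_1(R)&=W\,v_1(R\cap C)+16L\,\cov(R\cap V)+|R\cap V|,\\
w_2(R)&=W\,v_2(R\cap C)+|R\cap V|,\\
w_3(R)&=|R\cap V|.
\end{align*}
Every summand is normalized, integer-valued, monotone, submodular, and computable in polynomial time. Since $v_1$ and $v_2$ are strictly increasing, the zero marginals are exactly those stated. Core scores $3,4,5,6,7$ correspond to core values $896,960,992,1008,1016$.

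\proofpart{Forward direction.}
Given a vertex cover $Q$ of size $n/2$, let $X=(S_1\cup Q,\ T_1,\ V\setminus Q)$. The agents' values are $1008W+n/2$, $1016W$, and $n/2$. Agent~1 values $X_2-g$ at $1008W$ for each $g\in X_2$, and values $X_3$ at most $16W+n/2$. Agent~2 values each other bundle at most $992W+n/2<1016W$, and agent~3 values each other bundle at most $n/2$. So $X$ is EF1.

Suppose an allocation $Y$ gives everyone at least as much. Agent~2 needs at least five core goods, since $1008W+n<1016W$, and agent~3 needs at least $n/2$ vertices. This leaves agent~1 at most three core goods and at most $n/2$ vertices, so
\[
w_1(Y_1)\le 992W+16W+n/2=w_1(X_1).
\]
Equality must hold, so she has exactly three core goods and $n/2$ vertices. Then agent~2 has just five core goods and agent~3 has just $n/2$ vertices. Nobody gains, so $X$ is PO.

\proofpart{Reverse direction.}
Let $X$ be EF1 and PO. Agent~3 holds no core good, since she could pass it to agent~1 at no loss. Nor is the core divided $4$--$4$, since by the proof of Theorem~\ref{thm:eight} redividing it would help both agents~1 and~2. Hence some $i\in\{1,2\}$ has a core bundle $D=X_i\cap C$ with $|D|\le3$, and $j=3-i$ holds $C\setminus D$.

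By the unequal-sizes step of that proof, deleting at most one good from $C\setminus D$ leaves a bundle whose $v_i$-value exceeds $v_i(D)$ by at least $\min\{960-896,\ 1008-992\}=16$. So EF1 gives some $g\in X_j$ with
\[
w_i(X_i)\ \ge\ w_i(X_j-g)\ \ge\ W\,v_i(D)+16Lm.
\]
The vertices in $X_i$ must therefore contribute at least $16Lm$. As $n<L$, this forces $i=1$ and $\cov(X_1\cap V)=m$. Thus $X_1\cap V$ is a vertex cover, say of size $k$. Agent~3 does not violate EF1 towards agent~1, so $n-k\ge w_3(X_3)\ge k-1$. Since $n$ is even, $k\le n/2$, and adding vertices gives a cover of size exactly $n/2$.
\end{proof}

\section{Conclusion}

For two agents with strictly increasing valuations, both halves of the eight-good threshold come down to short counting arguments. If agent~2's best choice above agent~1's threshold is not EF1, then the allocation defining the threshold has at least three goods on one side and five on the other. Conversely, two $3$--$5$ divisions whose triples share exactly one good yield a counterexample, and submodularity comes from a change of scale. We have not addressed the two questions with which~\cite{Teh26} closes: the threshold for three or more agents, and hardness when all three valuations are strictly increasing.

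\end{document}
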